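# WHEN ONE DIVERGENCE IS ENOUGH: A SHORT PROOF OF THE CORRECTION DIMENSION THEOREM FOR POTENTIAL-BASED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A readout built from the gradient of a convex potential cannot reproduce every attention map. Anonymous (2027) determined how many output directions must be corrected freely, and bounded the error that remains with fewer. We give a short, elementary proof of that theorem in full. It rests on one fact: an attention field with constant divergence is affine. This follows by sending the query to infinity along a single ray, where the terms of the divergence decay at different rates. Equivalence of norms then gives one lower bound that covers every impossibility claim, and one construction covers every existence claim. The same argument determines the error under bounded output conditioning, up to constants, for all values. It also shows that one of the two genericity assumptions is unnecessary in dimension at least three, although it cannot be dropped in dimension two.

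## 1 INTRODUCTION

Deriving attention from a scalar function makes it easier to analyze (Hoover et al., 2023; Santos et al., 2025). It also ties the outputs together, because the mixed partial derivatives of a potential must agree. Enlarging the potential does not loosen this constraint.

Anonymous (2027) measures the resulting cost for a fixed attention map. The readout consists of an affine term, a transformed convex gradient, and a free correction in $k$ output directions. The main theorem expresses the least sufficient $k$ through the rank of the residual left by regressing the values on the keys, and bounds the optimal error by the singular values of that residual. Its proof expands the attention Jacobian over all simplices of keys, recovers the coefficients by integral tests, and estimates them. Exact representation is treated by a separate classification.

How much of the Jacobian does the theorem need? We show that a statement about its trace suffices. For generic keys, a nonaffine attention field never has constant divergence. On the other hand, if two output directions are left uncorrected, then an explicit rank-two matrix turns the readout into a field of constant divergence. Applying this matrix to the error gives the lower bound.

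The planar case shows the mechanism. Rotating a gradient by a right angle makes it divergence-free, while rotating an attention response only rotates its values. The distance from the response to the gradients is therefore at least the distance from another attention field to the divergence-free fields. Attention fields with fixed keys and bias form a finite-dimensional space, so it is enough to know when this distance vanishes.

Section 3 states the results. Appendices A and B contain the complete proof, which uses no result of Anonymous (2027). Appendix C examines the hypotheses and is not needed for the main theorem.

## 2 RELATED WORK

The closest work is Anonymous (2027), which contains the only earlier proof known to us. The model, Theorem 1, and the lower bound and dimension statement in Theorem 2 are due to that paper. We also keep several of its ideas. For necessity, these are analytic continuation in the query, subtraction of an affine interpolant, and the weak form of Hessian symmetry in the uncorrected directions. For sufficiency, they are integration of one output, damping of the other derivatives, and convexification by a quadratic that the affine branch cancels. Our contribution is the reduction to a divergence, its analysis along one ray, and the merging of the separate cases. Table 1 lists the steps that this removes.

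As functions of the key mean, attention weights are the maximum-entropy basis functions of meshfree approximation (Arroyo & Ortiz, 2006; Sukumar & Wets, 2007). The formula for their gradients is standard in that literature, and Greco & Sukumar (2013) study these gradients at the boundary of the convex hull. Our limit along a ray is also an instance of least squares with widely separated weights (Vavasis & Ye, 1996; Kitahara & Tsuchiya, 2008). We derive the one estimate we need directly.

The remaining tools are classical. They include the linear independence of functions with different decay rates and the fact that a skew-symmetric matrix times a gradient is divergence-free. Beyond basic analysis and linear algebra, we quote only the mean parameterization of an exponential family and the theorem of Eckart & Young (1936). Both are stated below.

## 3 THEORY

### 3.1 ATTENTION AS A FUNCTION OF THE KEY MEAN

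We follow the notation of Anonymous (2027). Let $K,V\in\mathbb R^{n\times d}$ hold the keys and values as rows, assume that the keys $k_l$ affinely span $\mathbb R^d$, and fix a bias $\eta\in\mathbb R^n$. For a query $\theta\in\mathbb R^d$, put $p=\operatorname{softmax}(K\theta+\eta)$ and $s=K^\top p$. Differentiation gives

$$\nabla_\theta p_l=p_l(k_l-s),\qquad C:=D_\theta s=\sum_l p_l(k_l-s)k_l^\top=\operatorname{Cov}_p(k)\succ0.\tag{1}$$

The map $\theta\mapsto s$ is a bijection from $\mathbb R^d$ onto $\operatorname{int}\operatorname{conv}K$ (Wainwright & Jordan, 2008, Chapter 3), and hence a diffeomorphism by (1). Write $\widetilde p(s)$ for the weights as a function of the mean. Since $\mathbf 1^\top\widetilde p=1$ and $K^\top\widetilde p=s$, values that are affine in the keys give a response that is affine in $s$.

The keys are *generic* if they satisfy two conditions:

- **(K1)** Any $d+1$ keys are affinely independent.
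- **(K2)** Different sets of $d+1$ keys have different sums.

### 3.2 OBSERVED RESPONSE AND RESIDUAL

Let the observation $O\in\mathbb R^{m\times d}$ have rank $r$, with $2\le r\le d$, and let the columns of $C_o$ be an orthonormal basis of its range. Define

$$W=VO^\top C_o,\qquad X=[\mathbf 1,K],\qquad R=(I-P_X)W,\qquad q=\operatorname{rank}R,$$

where $P_X$ projects orthogonally onto the column space of $X$. For suitable $L_0$ and $b_0$, the target is

$$a(s)=W^\top\widetilde p(s)=L_0s+b_0+R^\top\widetilde p(s),\qquad X^\top R=0.\tag{2}$$

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $R$, and put $\tau_j=\sum_{i>j}\sigma_i^2$. The Eckart–Young theorem states that $\|R-R'\|_F^2\ge\tau_j$ whenever $\operatorname{rank}R'\le j$.

Errors are measured under the uniform probability measure $\mu$ on a closed ball $\mathcal D\subset\operatorname{int}\operatorname{conv}K$ of positive radius. A function is smooth on $\mathcal D$ if it is smooth on a neighborhood of $\mathcal D$.

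### 3.3 THE CORRECTION DIMENSION THEOREM

A *readout with $k$ corrections* is a map

$$\widehat a(s)=Ls+b+T\nabla\phi(s)+Uz(s).\tag{3}$$

Here $L,T\in\mathbb R^{r\times d}$, $b\in\mathbb R^r$ and $U\in\mathbb R^{r\times k}$, with $\operatorname{rank}T=r$ and $U^\top U=I_k$. The potential $\phi\in C^1(\mathbb R^d)$ is convex, and $z\in C^\infty(\mathbb R^d;\mathbb R^k)$. The risk of the readout is $E=\|a-\widehat a\|_{L^2(\mu)}^2$, and $\mathcal E_k^\star$ is the infimum of these risks. A readout is *exact* if $\widehat a=a$ on $\mathcal D$.

**Theorem 1** (Anonymous, 2027). *For generic keys there is a constant $c=c(K,\eta,\mathcal D)>0$ such that, for $0\le k\le r-2$,*

$$\frac{c}{r-k-1}\sum_{j=k+2}^r\sigma_j^2\;\le\;\mathcal E_k^\star\;\le\;\sum_{j=k+2}^r\sigma_j^2.\tag{4}$$

*In this range, $\mathcal E_k^\star=0$ if and only if $q\le k+1$, and an exact readout exists if and only if $q\le k$. With $k=r-1$, every smooth target on $\mathcal D$ has an exact readout. The least dimensions for zero infimal risk and for exactness are therefore*

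$$k_{\mathrm{closure}}=\max\{q-1,0\},\qquad k_{\mathrm{exact}}=\min\{q,r-1\}.$$

The lower bound uses two orthonormal output directions $u,v$ that receive no correction. The matrix $N=T^\top(uv^\top-vu^\top)$ annihilates $U$, and $NT$ is skew-symmetric. Thus $N\widehat a$ has constant divergence, whereas $Na$ is an attention field with residual $RN^\top$. Appendix A bounds the distance between two such fields. Appendix B chooses $u,v$ and gives the matching construction.

Table 1: Steps in the original proof of Theorem 1 and their replacements. Appendix labels in the left column refer to Anonymous (2027).

| Original proof | Present proof |
|---|---|
| Cauchy–Binet expansion over all key simplices, then vertex replacement (B.1, B.2) | One limit along a ray |
| Simplex-indexed tests, Gram matrix inversion, wedge estimate, and comparison of two residuals (E.1) | Equivalence of norms and the matrix $N$ |
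| Separate classification for exactness (A, B) | The same lower bound at zero risk |
| Three constructions, one with a kernel direction and a rank perturbation (E.2, G) | One construction |
| Global convex extension through conjugates (E.4) | A cutoff applied before adding the quadratic |

As the theorem requires, $c$ is independent of the values and the observation. We do not compute it, so our argument does not replace the numerical certificates of the original paper.

### 3.4 BOUNDED OUTPUT CONDITIONING

For $\chi\ge1$, let $\mathcal E_{k,\chi}^\star$ be the infimal risk among readouts with $\operatorname{cond}_2(T)=\sigma_1(T)/\sigma_r(T)\le\chi$. The two inequalities that prove Theorem 1 already track this ratio.

**Theorem 2.** *For generic keys there is a constant $c'=c'(K,\eta,\mathcal D)$ such that, for $0\le k\le r-2$ and $\chi\ge1$,*

$$\frac{c}{r-k-1}\left(\tau_{k+1}+\frac{\sigma_{k+1}^2}{\chi^2}\right)\le\mathcal E_{k,\chi}^\star\le\left(\sqrt{\tau_{k+1}}+\frac{c'\sigma_{k+1}}{\chi}\right)^2.\tag{5}$$

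*For each finite $\chi$, the least dimension with zero infimal risk is $\min\{q,r-1\}$. At that dimension there is an exact readout with $\operatorname{cond}_2(T)=1$.*

Anonymous (2027) proves a lower bound of this form and matches its rate on rank-two examples. The upper bound in (5) shows that it is sharp, up to constants, for every choice of values.

### 3.5 ROLE OF THE GENERICITY ASSUMPTIONS

Condition (K2) enters the proof only to exclude certain parallelograms among the keys. Outside the plane, (K1) already excludes them.

**Proposition 3.** *For $d\ge3$, Theorems 1 and 2 hold under (K1) alone. For $d=2$, both can fail under (K1) alone.*

Appendix C gives the proof. The planar counterexample places the keys on a regular hexagon.

## 4 CONCLUSION

The correction dimension theorem follows from the fact that, for generic keys, only affine attention fields have constant divergence. One inequality and one construction then give the approximation threshold, the exactness threshold, and the cost of bounded conditioning. In dimension at least three, general position of the keys is sufficient.

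## AI USE STATEMENT

This note, including its proofs, was produced by an AI system. The proofs have not been refereed or formally verified, and none relies on numerical computation.

## A FIELDS OF CONSTANT DIVERGENCE

We first identify the attention fields of constant divergence and then make the statement quantitative.

### A.1 DECAY ALONG ONE RAY

**Lemma 4.** *Let the keys be generic, and let $G\in\mathbb R^{n\times d}$ have rows $g_l^\top$. If $G^\top\widetilde p$ has constant divergence on a nonempty open set, then $g_l$ is an affine function of $k_l$.*

*Proof.* Choose $\xi\in\mathbb R^d$ so that $x\mapsto\xi^\top x$ is injective on the finite set of key differences, which includes $0$. Relabel the keys so that $\xi^\top k_0>\dots>\xi^\top k_{n-1}$. Throughout the proof, $1\le i\le d<j\le n-1$.

The vectors $k_j-k_i$ are pairwise distinct by (K2), because adding $k_0+\dots+k_d$ gives the sum of the keys indexed by $\{0,\dots,d,j\}\setminus\{i\}$. Hence the rates $\omega_{ij}=\xi^\top(k_i-k_j)$ are positive and pairwise distinct.

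For invertible $A$, the substitution $(k_l,g_l,\theta,\xi)\mapsto(A(k_l-k_0),Ag_l,A^{-\top}\theta,A^{-\top}\xi)$ preserves the weights and the rates. It conjugates the Jacobian of the field by $A$, so it also preserves the divergence. By (K1), we may therefore assume that $k_0=0$ and $k_i=e_i$. Every coordinate $k_{ji}$ of $k_j$ is then nonzero, since otherwise $d+1$ keys would lie in a coordinate hyperplane.

Subtracting an affine function of $k_l$ from $g_l$ changes the divergence by a constant, so we may also assume that $g_0=\dots=g_d=0$. It remains to show that every $g_j$ vanishes. By hypothesis and (1), there is a constant $\gamma$ with

$$\sum_{i,j}g_{ji}\,\partial_i\widetilde p_j=\gamma,\qquad\text{where}\quad\nabla\widetilde p_j=p_jC^{-1}(k_j-s).\tag{6}$$

The sum is a real-analytic function of $\theta\in\mathbb R^d$, so (6) holds for every query.

Put $\theta=t\xi$ and let $t\to\infty$. Then $s\to k_0=0$ and $p_j/p_i=e^{\eta_j-\eta_i}e^{-t\omega_{ij}}\to0$. By (1), the $i$th column of $C$ is

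$$Ce_i=p_i(e_i-s)+\sum_jp_jk_{ji}(k_j-s)=p_i\bigl(e_i+o(1)\bigr).$$

Thus $C=(I+o(1))\operatorname{diag}(p_1,\dots,p_d)$, and so $C^{-1}=\operatorname{diag}(p_1,\dots,p_d)^{-1}(I+o(1))$. Consequently,

$$\partial_i\widetilde p_j=\frac{p_j}{p_i}\bigl(k_{ji}+o(1)\bigr)\sim k_{ji}\,e^{\eta_j-\eta_i}\,e^{-t\omega_{ij}}.$$

All terms in (6) tend to zero, so $\gamma=0$. If some $g_{ji}$ were nonzero, the nonzero term with the smallest rate would dominate the others, and the sum could not vanish. ∎

### A.2 A UNIFORM DISTANCE BOUND

Let $\mathcal H\subset L^2(\mu;\mathbb R^d)$ consist of the fields whose distributional divergence is constant on $\operatorname{int}\mathcal D$. This subspace is closed. Indeed, the divergence-free fields form the orthogonal complement of $\{\nabla\zeta:\zeta\in C_c^\infty(\operatorname{int}\mathcal D)\}$, and $\mathcal H$ is the sum of that space and the line spanned by $s\mapsto s$.

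The space $\mathcal H$ contains all affine fields. It also contains $S\nabla\phi$ for every skew-symmetric $S\in\mathbb R^{d\times d}$ and every $\phi\in C^1(\mathbb R^d)$, because

$$\int(S\nabla\phi)^\top\nabla\zeta\,d\mu=-\int\phi\sum_{i,l=1}^dS_{il}\,\partial_l\partial_i\zeta\,d\mu=0.$$

On the finite-dimensional space $\{G\in\mathbb R^{n\times d}:X^\top G=0\}$, consider the seminorm $G\mapsto\operatorname{dist}(G^\top\widetilde p,\mathcal H)$. If it vanishes, then $G^\top\widetilde p\in\mathcal H$. By Lemma 4, the columns of $G$ then lie in the column space of $X$, to which they are orthogonal, so $G=0$. The seminorm is therefore a norm. Equivalence of norms gives $c=c(K,\eta,\mathcal D)>0$ such that

$$\operatorname{dist}(G^\top\widetilde p,\mathcal H)^2\ge c\|G\|_F^2\qquad\text{whenever }X^\top G=0.\tag{7}$$

## B PROOF OF THEOREMS 1 AND 2

**Lower bound.** Fix a readout with $k\le r-2$, risk $E$, and $\operatorname{cond}_2(T)\le\chi$. Let $u$ maximize $\|T^\top u\|$ among unit vectors orthogonal to the columns of $U$. Rescaling $T$ and $\phi$ by reciprocal positive factors, assume that $\|T^\top u\|=1$.

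Let $v$ be any unit vector orthogonal to $u$ and to the columns of $U$. Maximality of $u$ gives $T^\top v\perp T^\top u$ and $\|T^\top v\|\le1$, while the bound on the condition number gives $\|T^\top v\|\ge1/\chi$. Hence the matrix

$$N=T^\top(uv^\top-vu^\top)=(T^\top u)v^\top-(T^\top v)u^\top$$

satisfies

$$\|N\|_{\mathrm{op}}=1,\qquad\|RN^\top\|_F^2=\|Rv\|^2+\|T^\top v\|^2\|Ru\|^2.$$

Since $NU=0$ and $NT$ is skew-symmetric, $N\widehat a\in\mathcal H$. By (2), $Na$ differs from $(RN^\top)^\top\widetilde p$ by an affine field. Applying (7) to $G=RN^\top$ gives

$$E\ge\|Na-N\widehat a\|_{L^2(\mu)}^2\ge c\bigl(\|Rv\|^2+\chi^{-2}\|Ru\|^2\bigr).$$

Sum this inequality over an orthonormal basis of the $r-k-1\ge1$ directions available to $v$, and put $\alpha=\sum_v\|Rv\|^2$. By Eckart–Young,

$$\alpha=\|R-R(UU^\top+uu^\top)\|_F^2\ge\tau_{k+1},\qquad\alpha+\|Ru\|^2=\|R-RUU^\top\|_F^2\ge\tau_k.$$

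Combining these two bounds with weights $1-\chi^{-2}$ and $\chi^{-2}$ yields

$$(r-k-1)E\;\ge\;c\bigl(\alpha+\chi^{-2}\|Ru\|^2\bigr)\;\ge\;c\bigl(\tau_{k+1}+\chi^{-2}\sigma_{k+1}^2\bigr).\tag{8}$$

**Construction.** Let $0\le k\le r-1$ and $\chi\ge1$, and consider any target $a=L_0s+b_0+f$ with $f$ smooth on $\mathcal D$. Choose a smooth cutoff $\zeta$ that equals one near $\mathcal D$ and has compact support in the domain of $f$. Extend $\zeta f$ by zero and define

$$\psi(s)=\zeta(s)\int_0^{s_{k+1}}(\zeta f_{k+1})(s_1,\dots,s_k,t,s_{k+2},\dots,s_d)\,dt.$$

Then $\partial_{k+1}\psi=f_{k+1}$ on $\mathcal D$. Since $\psi\in C_c^\infty(\mathbb R^d)$, the function $\phi=\psi+M\|s\|^2/2$ is convex on $\mathbb R^d$ for large $M$.

Let $T$ be the $r\times d$ diagonal matrix with entry $1$ in position $k+1$ and $1/\chi$ in the other diagonal positions. It has rank $r$ and condition number $\chi$. Set

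$$L=L_0-MT,\qquad b=b_0,\qquad U=[e_1,\dots,e_k],\qquad z_j=\zeta f_j-\chi^{-1}\partial_j\psi\quad(j\le k).$$

On $\mathcal D$, the error of this readout is

$$(a-\widehat a)_j=\begin{cases}0,&j\le k+1,\\ f_j-\chi^{-1}\partial_j\psi,&j\ge k+2.\end{cases}\tag{9}$$

For $k=r-1$, the readout is thus exact for every smooth target, even with $\chi=1$.

For the attention target, take $f=R^\top\widetilde p$, with $\zeta$ depending only on $K$ and $\mathcal D$. An orthogonal change of output coordinates preserves the readout class, the risk, and the condition number. We may therefore assume that the $j$th column of $R$ has norm $\sigma_j$. Then $|f_j|\le\sigma_j$, because $\|\widetilde p\|_2\le1$. Moreover, $\psi$ depends linearly on column $k+1$ of $R$, so $\|\nabla\psi\|_{L^2(\mu)}\le c'\sigma_{k+1}$ for some $c'=c'(K,\eta,\mathcal D)$. By (9) and the triangle inequality,

$$\sqrt E\le\sqrt{\tau_{k+1}}+c'\sigma_{k+1}/\chi.\tag{10}$$

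**Thresholds.** Let $k\le r-2$. Inequalities (8) and (10) give (5). Every readout has a finite condition number, so (8) gives the lower bound in (4). Letting $\chi\to\infty$ in (10) gives the upper bound. Hence $\mathcal E_k^\star=0$ if and only if $q\le k+1$.

If an exact readout exists, or if $\mathcal E_{k,\chi}^\star=0$ for some finite $\chi$, then (8) forces $\sigma_{k+1}=0$, that is, $q\le k$. Conversely, if $q\le k$, then $f_{k+1},\dots,f_r$ and $\psi$ vanish, so (9) gives an exact readout with $\chi=1$. Since $k=r-1$ always suffices and $q\le r$, the dimension formulas in both theorems follow. ∎

## C PROOF OF PROPOSITION 3

**Dimension at least three.** Condition (K2) was used only in Lemma 4, to show that the vectors $k_j-k_i$ with $1\le i\le d<j$ are distinct. Suppose that $k_j-k_i=k_{j'}-k_{i'}$ for two different such pairs. Because the keys are distinct, $i\ne i'$ and $j\ne j'$. The equation is then an affine dependence among four distinct keys, which (K1) excludes when $d\ge3$.

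**The regular hexagon.** Let $\kappa_1,\kappa_2,\kappa_3\in\mathbb R^2$ be unit vectors with sum zero, so that $\kappa_i^\top\kappa_j=(3\delta_{ij}-1)/2$. Take the six keys $\pm\kappa_i$, which satisfy (K1), with $\eta=0$ and $O=C_o=I_2$. Assign the value $\kappa_i$ to both $\kappa_i$ and $-\kappa_i$. Then $X^\top V=0$, so $R=V$ and $q=2$. Both theorems would give positive infimal risk at $k=0$.

Let $p_i^\pm$ be the weight of $\pm\kappa_i$. Then $s=\sum_i(p_i^+-p_i^-)\kappa_i$ and $a=\sum_i(p_i^++p_i^-)\kappa_i$. Since the six weights sum to one,

$$a^\top ds=\frac32\sum_i(p_i^++p_i^-)\,d(p_i^+-p_i^-)-\sum_idp_i^+.$$

The product $p_i^+p_i^-$ does not depend on $i$, so the cross terms cancel:

$$\sum_i\bigl(p_i^-dp_i^+-p_i^+dp_i^-\bigr)=\sum_ip_i^+p_i^-\,d\log\frac{p_i^+}{p_i^-}=2p_1^+p_1^-\sum_i\kappa_i^\top d\theta=0.$$

Therefore $a=\nabla_s\psi$, where

$$\psi=\frac34\sum_i\bigl((p_i^+)^2-(p_i^-)^2\bigr)-\sum_ip_i^+.$$

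With the cutoff $\zeta$ of Appendix B, the function $\phi=\zeta\psi+M\|s\|^2/2$ is convex on $\mathbb R^2$ for large $M$. Then $-Ms+\nabla\phi$ is an exact readout with $k=0$ and $T=I_2$. ∎
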